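\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LR}{L_{\mathtt{RwR}}}
\DeclareMathOperator{\dist}{dist}

\title{A One-Interval Proof of the Error Bound\\ for Regression with Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In regression with rejection, a model may decline to predict and pay a fixed cost instead. Li, Liu, Sun and Wang studied the strategy that fits a regressor, estimates its conditional risk, and rejects when the estimate exceeds the cost. Their main theorem bounds the excess risk of this strategy by a prediction error plus a calibration error. Their proof introduces a truncated loss and compares it with two other losses. This paper proves the same theorem from one observation: unless the learned model and the optimal model both reject, both pay an amount in the interval spanned by the conditional variance, the conditional risk, and its estimate. The theorem is the triangle inequality for the length of this interval. We then show that the length itself is the best pointwise bound that does not depend on the cost.
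\end{abstract}

\section{Introduction}
\label{sec:intro}

A prediction system that can pass hard cases to a human has two parts: (i) a regressor, which proposes a value for the target, and (ii) a rejector, which decides whether the proposal is used. The two can be trained one after the other. One fits the regressor on all the data, estimates its expected loss at each feature, and rejects wherever this estimate is above the cost of asking the human. \citet{li2024no} call the first step \textit{no-rejection learning}. Their Theorem~1 justifies the procedure: the excess risk of the resulting pair is at most the mean squared distance from the regressor to the conditional mean, plus the mean absolute error of the risk estimate.

Since the bound has two terms, it is natural to prove it in two stages, first replacing the rejector by an ideal one and then replacing the regressor. This is the original proof. It is elementary, but it needs an intermediate loss and a different inequality for each stage. In this paper, we show that it is easier to make both replacements at once.

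\subsection{Our Contribution}

We first prove the theorem of \citet{li2024no} with the same constants and no additional assumption. The proof (Appendix~\ref{appd:main}) uses no auxiliary loss, no formula for the excess risk, and no lemma. Its only calculation is the bias--variance identity. We then read off a sharper bound from the same argument. In it, the risk estimate is charged only for its distance to the range between the conditional variance and the conditional risk. Lastly, we show that this bound is tight.

\subsection{Related Literature}

\textbf{Regression with Rejection}. \citet{zaoui2020regression} identify the optimal pair, give an exact formula for the excess risk, and analyze rejectors that threshold an estimate of the conditional variance. \citet{dombry2025distributional} carry that analysis over to distributional regression. The theorem proved here belongs to \citet{li2024no}, and \citet{vasilyev2026calibrating} quote it in their study of conditional risk estimation. \citet{mao2024regression} obtain a two-stage bound of a similar shape for bounded losses, with a second term that depends on a surrogate excess risk of the rejector. The arguments closest to ours are those of \citet{li2024no} and \citet{zaoui2020regression}, and Section~\ref{sec:compare} compares them with ours.

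\medskip\noindent
\textbf{Classification with Rejection}. The optimal rule goes back to \citet{chow1970optimum}, and \citet{herbei2006classification} analyze its plug-in version. We borrow one idea from the theory of plug-in classifiers: if a true score and an estimated score lead to different decisions, then the threshold lies between them \citep[proof of Theorem~2.2]{devroye1996probabilistic}. \citet{li2024no} also use this idea, to compare two rejectors for a fixed regressor. Our addition is to apply it to two pairs with \textit{different} regressors, and to use it to locate the two losses rather than to estimate a formula for their difference.

\section{Problem Setup}
\label{sec:setup}

Let $(X,Y)$ be a random feature and target in $\mathcal{X}\times\mathbb{R}$ for which the conditional mean $f^*(x)\coloneqq\E[Y|X=x]$ exists, and let $c>0$ be the rejection cost. All functions below are measurable. A regressor is a map $f:\mathcal{X}\to\mathbb{R}$. A rejector is a map $r:\mathcal{X}\to\{0,1\}$, where $1$ means accept and $0$ means reject. The regression with rejection (\texttt{RwR}) risk of the pair is
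\[
\LR(f,r)\coloneqq\E\big[r(X)\,(f(X)-Y)^2+(1-r(X))\,c\big].
\]
The conditional risk of $f$ is $R(f,x)\coloneqq\E[(f(X)-Y)^2|X=x]$. We say that the pair $(f,r)$ \textit{pays} $R(f,X)$ when it accepts and $c$ when it rejects. By the tower property, $\LR(f,r)$ is its expected payment.

Fix any regressor $\hat f$ and any \textit{calibrator}, that is, a real-valued function $\hat R(\hat f,\cdot)$ meant to estimate $R(\hat f,\cdot)$. If they are learned from data, the data are held fixed and $(X,Y)$ is a fresh sample. We abbreviate the conditional variance, the conditional risk, and its estimate by
\[
V\coloneqq R(f^*,X),\qquad R\coloneqq R(\hat f,X),\qquad \hat R\coloneqq\hat R(\hat f,X).
\]
We compare the \textit{learned pair} $(\hat f,r_{\hat R})$ with the \textit{optimal pair} $(f^*,r^*)$, where
\[
r_{\hat R}(X)\coloneqq\mathbf{1}\{\hat R\le c\},\qquad r^*(X)\coloneqq\mathbf{1}\{V\le c\}.
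\]
Put $\LR^*\coloneqq\LR(f^*,r^*)$. This number is finite, since the optimal pair never pays more than $c$. It is the minimum of $\LR$ over all pairs \citep[Proposition~1]{zaoui2020regression}, which explains the name but is not used in our proofs.

\section{Error Bound from One Interval}
\label{sec:main}

In this section, we state the theorem, describe the observation behind it, and compare the argument with the existing ones.

\subsection{The Error Bound}

\begin{theorem}[\citealp{li2024no}, Theorem~1]
\label{thm:main}
Every regressor $\hat f$ and every calibrator $\hat R$ satisfy
\[
\LR(\hat f,r_{\hat R})-\LR^*\le
\underbrace{\E\Big[\big(\hat f(X)-f^*(X)\big)^2\Big]}_{\text{prediction error}}
+\underbrace{\E\Big[\big|\hat R(\hat f,X)-R(\hat f,X)\big|\Big]}_{\text{calibration error}}.
\]
\end{theorem}

Theorem~\ref{thm:main} is a statement about three points on a line. Let
\[
I\coloneqq\text{the smallest interval containing $V$, $R$ and $\hat R$},
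\]
and write $|I|$ for its length. The prediction error measures the step from $V$ to $R$, the calibration error measures the step from $R$ to $\hat R$, and the two steps cover $I$. The only payment that can fall outside $I$ is $c$. But when $c$ is outside $I$, the two pairs take the same decision, so if one of them pays $c$ then so does the other. The payments therefore differ by at most $|I|$. Appendix~\ref{appd:main} gives the complete proof.

\subsection{Comparison with Existing Arguments}
\label{sec:compare}

\citet{li2024no} pass through the truncated loss $\tilde L(f)=\E[\min\{R(f,X),c\}]$. First, they identify $\LR^*$ with the minimum of $\tilde L$. Second, they express $\LR(\hat f,r_{\hat R})-\tilde L(\hat f)$ as a sum over two kinds of wrong decision and bound each part (their Proposition~5). Third, they use the subadditivity of $t\mapsto\min\{t,c\}$ on $[0,\infty)$ to show that the squared loss is a surrogate for $\tilde L$ (their Proposition~6). Even when it is condensed to a fixed feature, this route consists of two separately proved inequalities, one on each side of the intermediate value $\min\{R,c\}$. They are the degenerate cases $V=R$ and $\hat R=R$ of the observation above. The general case is no harder than the first of these, so the intermediate value and the second inequality can both be dropped.

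A second route starts from Proposition~3 of \citet{zaoui2020regression}. It is stated for the cost that corresponds to a given rejection rate, and in our notation it reads
\[
\LR(\hat f,r)-\LR^*=\E\big[(R-V)\,r(X)\big]+\E\big[|V-c|\,\mathbf{1}\{r(X)\ne r^*(X)\}\big].
\]
To reach Theorem~\ref{thm:main} this way, one derives the formula and then treats wrong acceptances and wrong rejections separately, so that the prediction error is not counted twice. The interval argument needs neither step, because it never computes the difference of the payments or asks which pair is the one that rejects.

\section{A Sharper Bound and Its Tightness}
\label{sec:sharp}

This section is not needed for Theorem~\ref{thm:main}. It records what we gain by keeping $|I|$ instead of bounding it. We assume here that $R$ is finite almost surely.

\begin{proposition}
\label{prop:sharp}
Let $\Delta_c$ be the payment of the learned pair minus that of the optimal pair, when the rejection cost is $c$.
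\begin{itemize}
\item[(a)] For every $c>0$,
\[
\LR(\hat f,r_{\hat R})-\LR^*\le\E\big[|I|\big]
=\E\Big[\big(\hat f(X)-f^*(X)\big)^2\Big]+\E\Big[\dist\big(\hat R,[V,R]\big)\Big].
\]
\item[(b)] If $\hat R\ge0$, then $\sup_{c>0}\Delta_c=|I|$ almost surely.
\end{itemize}
\end{proposition}

The distance in part (a) is at most $\min\{|\hat R-R|,|\hat R-V|\}$. One bound thus covers calibrators that aim at the conditional risk, as in \citet{li2024no}, and those that aim at the conditional variance, as in \citet{zaoui2020regression}. A calibrator that lands anywhere between the two targets adds nothing to the bound. Part (b) says that $|I|$ is the smallest pointwise bound valid for all costs. Taking $X$ constant and $V<R<\hat R$, it also shows that neither coefficient in Theorem~\ref{thm:main} can be lowered.

\section{Conclusion}

In this paper, we derive the error bound of \citet{li2024no} by placing the payments of the learned and optimal pairs in one interval. This removes the truncated loss and its surrogate property from the proof, and the length of the interval gives a tight pointwise bound. The argument does not depend on the form of the loss, so it also applies to classification (see Appendix~\ref{appd:ext}).

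\appendix

\section{Extension to Classification}
\label{appd:ext}

Inequality \eqref{eq:key} below uses no property of the squared loss or of $f^*$. Define $\LR$ and $R(\cdot,\cdot)$ from any nonnegative loss. Replace $f^*$ by any predictor $g$, with rejector $r_g(x)=\mathbf{1}\{R(g,x)\le c\}$. If the conditional risks of $\hat f$ and $g$ are finite, taking expectations in \eqref{eq:key} gives
\[
\LR(\hat f,r_{\hat R})-\LR(g,r_g)\le
\E\big[|R(\hat f,X)-R(g,X)|\big]+\E\big[|\hat R(\hat f,X)-R(\hat f,X)|\big].
\]
For the 0--1 loss and the Bayes classifier $g$, the first term on the right is the excess misclassification probability of $\hat f$.

\section{Proof of Section~\ref{sec:main}}
\label{appd:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $\E[Y-f^*(X)|X]=0$, expanding the square gives
\begin{equation}
\label{eq:bv}
R=V+\big(\hat f(X)-f^*(X)\big)^2.
\end{equation}
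We may assume that $R$, and hence $V$, is finite almost surely, since otherwise the calibration error is infinite. Let $I$ be the smallest interval containing $V$, $R$ and $\hat R$.

If both pairs reject, they pay the same. Otherwise both payments lie in $I$: a pair that accepts pays $R$ or $V$, and a pair that rejects alone pays $c$, which then lies between $V$ and $\hat R$ because exactly one of them exceeds $c$. Hence the difference $\Delta_c$ of the two payments (learned minus optimal) satisfies
\begin{equation}
\label{eq:key}
\Delta_c\le|I|\le|R-V|+|\hat R-R|.
\end{equation}
Take expectations and apply \eqref{eq:bv}.
\end{proof}

\section{Proof of Section~\ref{sec:sharp}}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Part (a): by \eqref{eq:bv} we have $V\le R$, so $I$ is the interval $[V,R]$ extended, if necessary, to reach $\hat R$. Therefore
\[
|I|=(R-V)+\dist\big(\hat R,[V,R]\big).
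\]
Take expectations in the first inequality of \eqref{eq:key} and apply \eqref{eq:bv}.

Part (b): the interval $I$ does not depend on $c$, so \eqref{eq:key} gives $\sup_{c>0}\Delta_c\le|I|$. For the reverse inequality, we consider the three positions of $\hat R$. Every cost used below is positive, because $\hat R\ge0$ and $R\ge0$.
\begin{itemize}
\item If $\hat R<V$, take $c\in(\hat R,V)$. Only the learned pair accepts, so $\Delta_c=R-c$. This tends to $R-\hat R=|I|$ as $c\downarrow\hat R$.
\item If $V\le\hat R\le R$, take $c>R$. Both pairs accept, so $\Delta_c=R-V=|I|$.
\item If $\hat R>R$, take $c\in(R,\hat R)$. Only the optimal pair accepts, so $\Delta_c=c-V$. This tends to $\hat R-V=|I|$ as $c\uparrow\hat R$.\qedhere
\end{itemize}
\end{proof}

\end{document}
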